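\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\Pp}{\mathtt{P}}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\ctls}{\ensuremath{\mathrm{CTL}^*}}
\newcommand{\ctlsp}{\ensuremath{\mathrm{CTL}^*_{\mathtt P}}}
\newcommand{\ctlp}{\ensuremath{\mathrm{CTL}_{\mathtt P}}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\bd}{\mathsf{bd}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\Sub}{\mathit{Sub}}
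\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Nb}{\mathit{Nb}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\any}{\mathsf{any}}
\newcommand{\cont}{\mathsf{cont}}
\newcommand{\M}{\mathcal M}
\newcommand{\game}{\mathcal G^\kappa_\vartheta}

\title{Satisfiability Games for Branching-Time Logics\\ with Qualitative Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedmann, Latte and Lange characterised satisfiability in \ctls{} by a game. From it they derived a doubly exponential decision procedure and a small model property. We extend these results to the more expressive logic that has, besides the path quantifiers of \ctls, the quantifiers ``with positive probability'' and ``almost surely''. The best upper bound known for its satisfiability problem was 3NEXPTIME${}\cap{}$co-3NEXPTIME.

This logic distinguishes three classes of models: countable Markov chains, chains whose positive transition probabilities are bounded away from zero, and finite chains. For each class we give a satisfiability game and show that satisfiability is 2EXPTIME-complete. For the corresponding extension of CTL it is EXPTIME-complete. A formula that has a finite model has one of doubly exponential size and linear branching-width. The 2EXPTIME bound persists under polynomial constraints on probabilities, provided that these refer to the initial state only.
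\end{abstract}

\section{Introduction}

Satisfiability for the branching-time logic \ctls{} is complete for doubly exponential time \cite{VS85,EJ99}. The main theorem of Friedmann, Latte and Lange \cite{FLL13} states that a \ctls{} formula is satisfiable exactly when player~0 wins a certain game. Solving that game takes doubly exponential time, and a winning strategy yields a model of doubly exponential size and linear branching-width.

A specification of a randomised system often has to distinguish what holds on all paths from what holds on almost all of them. One therefore adds the quantifiers ``with positive probability'' and ``almost surely'' to \ctls, allows all quantifiers to be nested freely, and interprets formulas over Markov chains. We call this logic \ctlsp. It has no finite model property, and there are three different satisfiability problems: over all countable chains, over chains whose transition probabilities are bounded from below, and over finite chains.

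\subsubsection*{Automata-theoretic approaches.}
Decidability of \ctlsp{} follows from work on a probabilistic variant of monadic second-order logic and on zero and nonzero tree automata \cite{Boj16,BGK17}. The closest earlier result is due to Fournier and Gimbert \cite{FG18}, who call the logic $\ctls[\exists,\forall,\mathbb P_{>0},\mathbb P_{=1}]$. Using alternating nonzero automata, they place satisfiability over countable chains in 3NEXPTIME${}\cap{}$co-3NEXPTIME, and in NEXPTIME${}\cap{}$co-NEXPTIME for the CTL-like fragment. When only the probabilistic quantifiers occur they obtain 3EXPTIME, a bound that also follows from work of Br\'azdil, Forejt and Ku\v cera \cite{BFK08}.

\subsubsection*{Other approaches.}
The three classes of chains go back to Lehmann and Shelah \cite{LS82}, whose logic is essentially the fragment with probabilistic quantifiers only. Kraus and Lehmann decided it in nondeterministic doubly exponential time \cite{KL83}. For CTL-like probabilistic logics there are exponential time procedures by Hart and Sharir \cite{HS86} and by Br\'azdil et al.\ \cite{BFKK08}. If arbitrary probability thresholds may be nested, then general and finite satisfiability are undecidable \cite{CK24}.

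\subsubsection*{The extended games.}
We first replace all probabilistic quantifiers by ordinary ones, relativised to a single set of typical paths. One fresh proposition suffices to describe this set. It can be chosen so that, on typical paths, each subformula is decided by a finite prefix, and this property is expressible by a \ctls{} formula of linear size. What remains of probability is a fixed requirement on the fresh proposition, independent of the input. We check it by adding a few rules to a game for \ctls.

\subsubsection*{Results.}
The following hold for each of the three classes of chains.
\begin{itemize}[leftmargin=1.5em]
\item[--] A \ctlsp{} formula has a model in the class iff player~0 wins the corresponding game (Theorem~\ref{thm:main}).
\item[--] Satisfiability is 2EXPTIME-complete for \ctlsp{} and EXPTIME-complete for its CTL-like fragment (Corollaries~\ref{cor:2exp} and~\ref{cor:exp}). This closes the two gaps for the mixed logics mentioned above.
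\item[--] Linear branching-width suffices. Finite models can be taken of doubly exponential size. In the other two classes, a control of that size and at most two counters describe a model (Corollary~\ref{cor:models}).
\item[--] Polynomial constraints on the probabilities of path formulas at the initial state do not raise the complexity (Theorem~\ref{thm:quant}).
\end{itemize}
For plain \ctls{} the bounds are of the same order as those of \cite{FLL13}. The improvement lies in the class of formulas to which they apply.

\subsubsection*{Organisation.}
Section~\ref{sec:logic} defines the logic and lists the results we use. The games are introduced in Section~\ref{sec:games} and proved correct in Section~\ref{sec:correct}. Section~\ref{sec:decide} derives the bounds on time and model size, and Section~\ref{sec:frag} treats fragments and numerical constraints. Section~\ref{sec:compare} relates our techniques to earlier ones, and Section~\ref{sec:further} lists open questions.

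\section{The Full Branching Time Logic with Probabilities}
\label{sec:logic}

A \emph{Markov chain} $\M=(S,s^*,\mu,\lambda)$ has a countable set $S$ of states, an initial state $s^*$, a probability distribution $\mu(s,\cdot)$ on $S$ for every $s\in S$, and a labelling $\lambda$ of states by sets of propositions. A \emph{path} is an infinite sequence $\pi=\pi(0)\pi(1)\ldots$ with $\mu(\pi(i),\pi(i+1))>0$ for all $i$. Its suffix from position $i$ is $\pi^i$. We assume that every state is reachable from $s^*$, and write $\Pr_s$ for the usual measure on the paths from $s$. In a tree-shaped chain, a \emph{branch} is a path from the root.

Let $\gen$ be the class of all chains and $\fin$ the class of finite ones. The class $\bd$ consists of the \emph{bounded} chains, in which the positive values of $\mu$ have a positive lower bound.

Formulas are given by
\[
\varphi\quad::=\quad\true\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\E\varphi\mid\Pp\varphi .
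\]
They are interpreted over paths. Propositions, Boolean connectives, $\X$ and $\U$ have their meaning from LTL, and
\begin{align*}
\pi\models\E\varphi&\quad\text{iff}\quad\text{some path from $\pi(0)$ satisfies $\varphi$,}\\
\pi\models\Pp\varphi&\quad\text{iff}\quad\Pr\nolimits_{\pi(0)}(\varphi)>0 .
\end{align*}
Here $\Pr_s(\varphi)$ is the measure of the Borel set of paths from $s$ that satisfy $\varphi$. We abbreviate $\F\varphi:=\true\,\U\varphi$, $\G\varphi:=\neg\F\neg\varphi$ and $\A\varphi:=\neg\E\neg\varphi$. The formula $\neg\Pp\neg\varphi$ says that $\varphi$ holds almost surely.

The logic \ctlsp{} consists of the \emph{state formulas}, in which every $\X$ and $\U$ lies in the scope of some $\E$ or $\Pp$. Those without $\Pp$ form \ctls. A chain is a \emph{model} of a state formula if the formula holds at $s^*$. Unravelling a chain into a tree preserves the truth of all formulas, and it preserves boundedness.

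The \emph{size} $|\vartheta|$ is the cardinality of the set $\Sub(\vartheta)$ of subformulas. The \emph{width} of a state formula is the least $w\ge1$ such that, for each of its subformulas $\E\varphi$ or $\Pp\varphi$, at most $w$ different $\X$- or $\U$-formulas occur in $\varphi$ outside all quantifiers of $\varphi$. The width is at most the size.

\begin{example}\label{ex:classes}
The formula $\vartheta_1=\Pp\G(\neg p\wedge\E\X p)$ has a model: take an infinite line of $\neg p$-states whose $t$-th state, $t\ge1$, leads to a $p$-sink with probability $2^{-t}$. It has no bounded model. If $\varepsilon$ is a lower bound on the transition probabilities, then $\neg p\wedge\E\X p$ survives $t$ steps with probability at most $(1-\varepsilon)^t$.

The formula $\vartheta_2=\A\F\G p\wedge\Pp\G\E\F\neg p$ is a variant of the running example of \cite{FLL13}. In a finite model, the second conjunct would put a $\neg p$-state into a bottom strongly connected component, against the first conjunct. A bounded model proceeds in stages $t=1,2,\ldots$ In stage $t$ it tosses a fair coin up to $t$ times and enters the next stage at the first tail. After $t$ heads it moves to the only $\neg p$-state and then to a sink.
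\end{example}

We use the following known results. NBA and DPA stand for nondeterministic B\"uchi and deterministic parity word automata. A sequence of priorities is \emph{accepting} if the greatest priority occurring infinitely often in it is even.

\begin{proposition}[\cite{VW94,CGH97,Pit07}]\label{prop:aut}
An LTL formula with at most $w\ge1$ temporal subformulas has an equivalent NBA with $2^{O(w)}$ states. For an NBA with $N\ge2$ states, its language and the complement are recognised by DPA with $2^{O(N\log N)}$ states and $O(N)$ priorities. The constructions take time polynomial in these bounds, the input and the alphabet.
\end{proposition}

Only temporal subformulas count in the first bound, because the automaton evaluates Boolean connectives on its transitions.

\begin{proposition}[\cite{EJ91,Zie98}]\label{prop:parity}
The winner of a parity game has a positional winning strategy. For $V$ nodes and $k$ priorities, the winner and such a strategy can be computed in time $V^{O(k)}$.
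\end{proposition}

\begin{proposition}[\cite{VS85,FL79,FLL13}]\label{prop:ctl}
Satisfiability is 2EXPTIME-hard for \ctls{} and EXPTIME-hard for CTL. Every satisfiable \ctls{} formula holds in a finite transition system.
\end{proposition}

\begin{proposition}[Lusin's theorem, see \cite{Kec95}]\label{prop:lusin}
Given a Borel probability measure on a Polish space and countably many Borel sets $B_i$, there is a closed set $K$ of measure at least $1/2$ such that every $B_i\cap K$ is both open and closed in $K$.
\end{proposition}

\section{Satisfiability Games for \ctlsp}
\label{sec:games}

Throughout this section and the next, fix a \ctlsp{} formula $\vartheta$ and a class $\kappa\in\{\gen,\bd,\fin\}$.

\subsection{Marking the Typical Paths}

Let $m$ be a fresh proposition. States that satisfy it are called \emph{marked}. Put
\[
\gamma:=\X\G m\quad\text{if }\kappa\in\{\gen,\bd\},\qquad\qquad\gamma:=\G\F m\quad\text{if }\kappa=\fin .
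\]
The paths that satisfy $\F\gamma$ will play the role of the typical ones.

\begin{definition}
Let $\varphi^\circ$ be defined by $(\Pp\varphi)^\circ:=\E(\F\gamma\wedge\varphi^\circ)$, with ${}^\circ$ fixing atoms and commuting with all other operators. Let $\Ev$ be the set of all $\chi$ such that $\psi\U\chi\in\Sub(\vartheta)$ for some $\psi$. Define
\[
\sigma(\chi):=\A\G\big((\gamma\wedge\G\neg\chi)\to\F\A(\gamma\to\G\neg\chi)\big),
\qquad
\vartheta^\kappa:=\vartheta^\circ\wedge\bigwedge_{\chi\in\Ev}\sigma(\chi^\circ).
\]
\end{definition}

The formula $\sigma(\chi)$ says that a $\gamma$-path which avoids $\chi$ reaches a state from which all $\gamma$-paths avoid $\chi$. If $\vartheta$ has size $n$ and width $w$, then $\vartheta^\kappa$ is a \ctls{} formula of size $O(n)$ and width $w+O(1)$.

\subsection{The Game Rules}

Let $\mathcal E$ be the set of subformulas of $\vartheta^\kappa$ of the form $\E\varphi$. A \emph{label} is a set consisting of members of $\mathcal E$, propositions of $\vartheta$, and possibly $m$. For $\E\varphi\in\mathcal E$, we read $\varphi$ as an LTL formula over labels by treating its maximal $\E$-subformulas as propositions. Let $\mathcal N_\varphi$ be an NBA for it, with initial state $\iota_\varphi$. We take these automata to be disjoint and write $\delta$ for their joint transition function.

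An \emph{obligation} is a state of one of these automata, or $\bot$. A pair $(a,o)$ of a label and an obligation admits the following \emph{demands}. Each is answered by a pair $(a',o')$, where $a'$ is any label.
\begin{center}
\begin{tabular}{lll}
\toprule
demand & admitted if & condition on the answer\\
\midrule
$\any$ & always & $o'=\bot$\\
$\E\varphi$ & $\E\varphi\in a$ & $o'\in\delta(\iota_\varphi,a)$\\
$\cont$ & $o\ne\bot$ & $o'\in\delta(o,a)$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\E\varphi$ asks for the first step of a witnessing path, and $\cont$ asks for its next step. A sequence $(a_0,o_0,j_0)(a_1,o_1,j_1)\ldots$ of labels, obligations and demands is \emph{good} if the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item Whenever $\E\varphi\in\mathcal E\setminus a_i$, the automaton $\mathcal N_\varphi$ rejects $a_ia_{i+1}\ldots$
\item If $j_i=\cont$ for all but finitely many $i$, then infinitely many $o_i$ are final states.
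\end{enumerate}
An NBA can guess a violation. It needs the states of the $\mathcal N_\varphi$, a waiting state, and one more state for (G2). Let $\mathcal D$ be the DPA for the good sequences that Proposition~\ref{prop:aut} provides.

A \emph{configuration} is a triple $q=(a,o,d)$, where $d$ is a state of $\mathcal D$. Its demands are those admitted by $(a,o)$, and its priority $\Omega(q)$ is that of $d$. For a demand $j$, the set $\Succ_j(q)$ consists of all $(a',o',d')$ such that $(a',o')$ answers $j$ and $\mathcal D$ moves from $d$ to $d'$ on the letter $(a,o,j)$. Let $\Succ(q)$ be the union of these sets. The configuration is \emph{marked} if $m\in a$. It is \emph{initial} if $o=\bot$, the state $d$ is initial, and $a$ satisfies $\vartheta^\kappa$ read as a Boolean combination of propositions and members of $\mathcal E$.

Let $Q$ be the set of configurations and $b:=|\mathcal E|+3$. Every configuration has at most $b-1$ demands.

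\begin{definition}
A position of the game $\game$ is a pair $(q,c)$, where $q\in Q$ and $c$ is a priority or $\bot$. Player~0 chooses an initial configuration $q$, and the play starts in $(q,\bot)$. Rounds are numbered $1,2,\ldots$ A round that starts in $(q,c)$ has four steps.
\begin{enumerate}
\item If $\kappa=\bd$, $c=\bot$ and $\Omega(q)$ is even, then player~0 may \emph{commit}. This sets $c:=\Omega(q)$.
\item Player~1 either names a demand $j$ of $q$ or \emph{passes}.
\item Player~0 chooses $q'\in\Succ_j(q)$, or any $q'\in\Succ(q)$ after a pass, subject to two restrictions.
\begin{itemize}
\item[--] If $\kappa\ne\fin$ and player~1 has passed, then $q'$ must be marked.
\item[--] If $c\ne\bot$, then $q'$ must be marked and $\Omega(q')\le c$.
\end{itemize}
\item If $c\ne\bot$, then player~1 may \emph{release}. This sets $c:=\bot$.
\end{enumerate}
The next round starts in $(q',c)$.
\end{definition}

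For $\kappa\ne\bd$ we always have $c=\bot$, so that only steps 2 and 3 matter.

\subsection{The Winning Conditions}

Consider a round that starts with the configuration $q$, and let $c$ have its value after step~1. The round is \emph{committed} if $c\ne\bot$. Its \emph{priority} is $c$ in that case and $\Omega(q)$ otherwise. Which rounds are \emph{checkpoints} depends on the class:
\begin{itemize}
\item[--] for $\gen$, all rounds;
\item[--] for $\fin$, those in which $q$ is marked;
\item[--] for $\bd$, those in which $c=\Omega(q)$. These include all rounds in which player~0 commits.
\end{itemize}
A round is \emph{idle} if player~1 passes in it and it is not a checkpoint.

\begin{definition}
Player~0 loses if she cannot move. She wins an infinite play iff the priorities of its rounds form an accepting sequence and infinitely many rounds are not idle.
\end{definition}

Informally, by committing player~0 claims that she can keep all successors marked for as long as player~1 wishes. She may postpone her obligations meanwhile, but she must be ready to meet them after a release. In a model, releases will be rare events. In Example~\ref{ex:classes}, the obligation $\F\neg p$ of $\vartheta_2$ can be postponed like this, whereas the obligation $\X p$ of $\vartheta_1$ cannot.

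\begin{lemma}\label{lem:memory}
Let $\mathcal D$ have $k$ priorities. The game $\game$ is equivalent to a parity game with $O(k)$ priorities and of size polynomial in $|Q|$, $k$ and $b$. If player~0 wins and follows a positional winning strategy of this parity game, then there is an $\ell\ge1$ such that no play contains $\ell$ consecutive idle rounds.
\end{lemma}

\begin{proof}
Extend positions by a number $e$, initially $0$, and make the intermediate stages of a round into nodes of priority $0$. At the end of each round, replace $e$ by the maximum of $e$ and the priority of the round. If the round was idle, visit a node of priority $1$. Otherwise visit a node of priority $e+2$ and reset $e$ to $0$. Dead ends lead to a loop of priority $1$. The resulting sequence of priorities is accepting iff player~0 wins the original play.

Let $\ell$ be the number of extended positions $(q,c,e)$. Given $\ell$ consecutive idle rounds, two of the $\ell+1$ extended positions that delimit them coincide. Against a positional strategy, player~1 could repeat the rounds in between forever and win.
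\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every \ctlsp{} formula $\vartheta$ and every $\kappa\in\{\gen,\bd,\fin\}$, the formula $\vartheta$ has a model in $\kappa$ iff player~0 has a winning strategy in $\game$.
\end{theorem}

Its two directions are Theorems~\ref{thm:sound} and~\ref{thm:complete} below.

\section{Correctness Proofs}
\label{sec:correct}

Both directions pass through the same two intermediate objects: thick models of $\vartheta^\kappa$, and runs.

\begin{definition}
A chain is \emph{thick} if $\Pr_s(\F\gamma)=1$ and $\Pr_s(\gamma)>0$ for all states $s$. For a path $\pi$ let
\[
\Nb_i(\pi):=\{\rho\mid\rho\text{ is a path, }\rho(j)=\pi(j)\text{ for all }j\le i\text{, and }\rho^i\models\gamma\}.
\]
A formula $\varphi$ is \emph{stable} in the chain if, for every path $\pi\models\F\gamma$ and all sufficiently large $i$, every path in $\Nb_i(\pi)$ gives $\varphi$ the same truth value as $\pi$.
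\end{definition}

\begin{lemma}\label{lem:stable}
If $\varphi$ is stable in a thick chain, then $\Pp\varphi$ and $\E(\F\gamma\wedge\varphi)$ hold at the same states.
\end{lemma}

\begin{proof}
A set of paths of positive measure contains a path satisfying $\F\gamma$, because $\F\gamma$ holds almost surely. Conversely, let $\pi\models\F\gamma\wedge\varphi$. For large $i$, all paths in $\Nb_i(\pi)$ satisfy $\varphi$. The measure of this set is the probability of the prefix $\pi(0)\ldots\pi(i)$ times $\Pr_{\pi(i)}(\gamma)$, which is positive.
\end{proof}

\begin{definition}
A \emph{run} is a tree-shaped Markov chain in which every node $v$ carries a configuration $q(v)$, such that the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item The root carries an initial configuration. The propositions true at $v$ are those in the label of $q(v)$.
\item Every child of $v$ carries a member of $\Succ(q(v))$. For every demand $j$ of $q(v)$, some child carries a member of $\Succ_j(q(v))$.
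\item On every branch the priorities $\Omega(q(v))$ form an accepting sequence.
\end{enumerate}
\end{definition}

\subsection{Soundness}

\begin{lemma}\label{lem:back}
Every thick model of $\vartheta^\kappa$ is a model of $\vartheta$.
\end{lemma}

\begin{proof}
Both choices of $\gamma$ have the following two properties.
\begin{enumerate}[label=($\gamma$\arabic*),leftmargin=3em]
\item If $\pi\models\gamma$, then $\pi^1\models\gamma$.
\item If $\pi\models\gamma$ and $\rho\in\Nb_i(\pi)$, then $\rho\models\gamma$.
\end{enumerate}
By ($\gamma$1), every suffix of a path satisfying $\F\gamma$ satisfies $\F\gamma$. Moreover, $\rho\in\Nb_i(\pi)$ implies $\rho^j\in\Nb_{i-j}(\pi^j)$ for $j\le i$. This gives:
\begin{enumerate}[label=($*$),leftmargin=3em]
\item If $\varphi$ is stable, $\pi\models\F\gamma$ and $k$ is fixed, then for all large $i$ every $\rho\in\Nb_i(\pi)$ agrees with $\pi$ on the truth of $\varphi$ at the positions $0,\ldots,k$.
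\end{enumerate}

We show by induction that every $\varphi\in\Sub(\vartheta)$ is stable and holds on the same paths as $\varphi^\circ$. The second assertion follows from the induction hypothesis, together with Lemma~\ref{lem:stable} when $\varphi$ begins with $\Pp$.

Atoms and quantified formulas are stable because they depend on the first state only. Boolean connectives preserve stability, and so does $\X$ by ($*$). It remains to consider $\varphi=\psi\U\chi$ and a path $\pi\models\F\gamma$.

Suppose that $\chi$ holds at some position $k$ of $\pi$. Then the truth values of $\psi$ and $\chi$ at the positions $0,\ldots,k$ determine that of $\varphi$, and ($*$) applies.

Otherwise $\pi\models\G\neg\chi$. The model satisfies $\sigma(\chi^\circ)$, hence $\sigma(\chi)$ by the induction hypothesis. Since all states are reachable, the implication in $\sigma(\chi)$ holds on every path. Apply it to a suffix of $\pi$ that satisfies $\gamma$. With ($\gamma$1) we obtain a $k$ such that
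\[
\pi^k\models\gamma\qquad\text{and}\qquad\pi(k)\models\A(\gamma\to\G\neg\chi).
\]
Let $i\ge k$ and $\rho\in\Nb_i(\pi)$. Then $\rho^k\models\gamma$ by ($\gamma$2), and so $\rho^k\models\G\neg\chi$. For large $i$, by ($*$), the formula $\chi$ also fails at the earlier positions of $\rho$. Thus $\varphi$ fails on both $\pi$ and $\rho$.

Finally, $\vartheta$ holds at the initial state because $\vartheta^\circ$ does.
\end{proof}

\begin{lemma}\label{lem:runsound}
Every run is a model of $\vartheta^\kappa$.
\end{lemma}

\begin{proof}
Take a branch and choose, for each of its steps from $v$ to $v'$, any demand $j$ with $q(v')\in\Succ_j(q(v))$. The $d$-components along the branch are the states that $\mathcal D$ visits on the resulting sequence. By (R3) this sequence is good, whichever demands were chosen.

We show by induction on $\E\varphi\in\mathcal E$ that $\E\varphi$ holds at $v$ iff it belongs to the label of $v$. By the induction hypothesis, a path satisfies $\varphi$ iff $\mathcal N_\varphi$ accepts its sequence of labels. If $\E\varphi$ is not in the label, then by (G1) no path from $v$ satisfies $\varphi$. If it is in the label, use (R2) to follow children that answer the demands $\E\varphi,\cont,\cont,\ldots$ Their obligations, preceded by $\iota_\varphi$, form a computation of $\mathcal N_\varphi$ on the labels of this path. It is accepting by (G2).

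The lemma now follows from (R1).
\end{proof}

\begin{theorem}\label{thm:sound}
If player~0 wins $\game$, then $\vartheta$ has a model in $\kappa$.
\end{theorem}

\begin{proof}
Fix a positional winning strategy and a number $\ell$ as in Lemma~\ref{lem:memory}. We let player~1 move at random against this strategy. In step~2 he has at most $b$ options, and each of them will get positive probability. The resulting tree, with each node carrying the configuration at the start of its round, therefore satisfies (R1) and (R2). By Lemmas~\ref{lem:back} and~\ref{lem:runsound}, it is a model of $\vartheta$ once we have checked (R3) and thickness. For $\kappa\ne\bd$, condition (R3) is immediate, since the priority of a round is that of its configuration.

\medskip\noindent\emph{Case $\kappa=\fin$.}
Player~1 chooses uniformly. This defines a finite chain on the reachable extended positions, and we take its unravelling as the tree. Among any $\ell$ consecutive passes there is a checkpoint, so a marked state is reachable from every state. In a finite chain this implies that $\G\F m$ holds almost surely from every state. Hence the unravelling is thick, and the finite chain is a model of $\vartheta$.

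\medskip\noindent\emph{Case $\kappa=\gen$.}
The nodes are the finite sequences of choices of player~1. In round $t$ he passes with probability $1-2^{-t}$, and the demands share the remainder equally. From every node he passes forever with positive probability. By the Borel--Cantelli lemma he almost surely passes in all but finitely many rounds. Every pass leads to a marked node, so the tree is thick.

\medskip\noindent\emph{Case $\kappa=\bd$.}
The nodes are the finite sequences of choices in step~2, and these choices are uniform. So the tree is bounded. In step~4, player~1 follows a fixed rule:
\begin{quote}
In a committed round $t$, let $r\le t$ be the latest checkpoint. Release iff a demand was named in round $t$ and $t\ge2r$.
\end{quote}

We check (R3). A \emph{phase} lasts from a commitment up to the next release, or forever if there is none. All rounds of a phase have the same even priority $c$. Their configurations have priority at most $c$, with equality exactly at the checkpoints, and the first round is a checkpoint. Hence, if all phases on a branch are finite, the greatest recurring priority is the same for configurations as for rounds, and it is even.

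Now suppose that a phase is infinite. If it had a last checkpoint $r$, then, there being no release, player~1 would pass in all rounds $t\ge2r$. All these rounds would be idle, which is impossible. So $c$ is the greatest recurring priority of the configurations. This proves (R3).

For thickness, let $H_r$ be the event that the rounds $r+1,\ldots,2r$ contain no $\ell$ consecutive passes. Conditional on any history of at most $r$ rounds, its probability is at most
\[
\varepsilon_r:=(1-b^{-\ell})^{\lfloor r/\ell\rfloor},\qquad\text{and}\qquad\sum_r\varepsilon_r<\infty .
\]
If $H_r$ does not occur, then one of the rounds $r+1,\ldots,2r$ is a checkpoint. In particular, a release whose latest checkpoint is $r$ implies $H_r$. Different releases have different latest checkpoints, since a commitment lies between them.

From any node, almost surely only finitely many $H_r$ occur. Then there are finitely many releases and infinitely many checkpoints. So some phase is infinite, and all configurations chosen in it are marked. Thus $\F\gamma$ holds almost surely.

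Finally, given a node $v$, choose $r_0$ greater than its depth with $\sum_{r\ge r_0}\varepsilon_r<1$. With positive probability, player~1 passes from $v$ up to and including the first checkpoint $r_1\ge r_0$. All configurations chosen in these rounds are marked. Round $r_1$ is committed and, being a pass, does not end in a release. Conditional on this history, with positive probability no $H_r$ with $r\ge r_1$ occurs. Then there is no further release, and all later configurations are marked as well. Hence $\Pr_v(\gamma)>0$.
\end{proof}

\subsection{Completeness}

The main task is to find the marks.

\begin{lemma}\label{lem:mark}
If $\M\in\kappa$ is a model of $\vartheta$, then its unravelling can be marked so that it becomes a thick model of $\vartheta^\kappa$.
\end{lemma}

\begin{proof}
Let $\Gamma:=\Sub(\vartheta)\cup\{\G\neg\chi\mid\chi\in\Ev\}$. These formulas do not mention $m$, so their truth does not depend on the marks.

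It suffices to find a thick marking in which all of $\Gamma$ is stable. Indeed, Lemma~\ref{lem:stable} and induction then show that $\varphi$ and $\varphi^\circ$ agree for all $\varphi\in\Sub(\vartheta)$. In particular $\vartheta^\circ$ holds at the root. Moreover, let $\pi\models\gamma\wedge\G\neg\chi$ with $\chi\in\Ev$. For large $i$, all paths in $\Nb_i(\pi)$ satisfy $\G\neg\chi$. Every $\gamma$-path from $\pi(i)$ is a suffix of one of them, so $\pi(i)\models\A(\gamma\to\G\neg\chi)$. This proves $\sigma(\chi)$, and with it $\sigma(\chi^\circ)$.

Let $\Pi$ be the set of branches of the unravelling, $\Pr$ the measure on it, and $[v]$ the set of branches through the node $v$. The sets $[v]$ have positive measure and form a basis of a Polish topology. For $\varphi\in\Gamma$ and $j\ge0$, consider the Borel set
\[
B_{\varphi,j}:=\{\rho\in\Pi\mid\rho^j\models\varphi\}.
\]
We identify a path that starts at depth $j$ with the unique branch of which it is a suffix.

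\medskip\noindent\emph{Case $\kappa\in\{\gen,\bd\}$.}
For every node $v$, Proposition~\ref{prop:lusin} gives a closed set $K_v\subseteq[v]$ with $\Pr(K_v)\ge\frac12\Pr([v])$ in which all $B_{\varphi,j}$ are relatively open and closed. Remove from $K_v$ every $[u]$ with $\Pr(K_v\cap[u])=0$. The set stays closed and keeps its measure. Now every $[u]$ that meets $K_v$ does so in positive measure. Let $T_v$ be the set of nodes $u$ at or below $v$ such that $[u]$ meets $K_v$.

Define \emph{anchors} inductively. The root is an anchor. If $v$ is an anchor, then so is every node outside $T_v$ whose parent is in $T_v$. The sets $T_v$, for anchors $v$, partition the tree. Mark exactly the nodes that are not anchors.

Let $v$ be an anchor and $u\in T_v$. A path from $u$ satisfies $\X\G m$ iff it stays in $T_v$. Since $K_v$ is closed, this holds iff it belongs to $K_v$. Hence $\Pr_u(\gamma)>0$. From an anchor, another anchor is reached with probability at most $1/2$. So almost every branch contains only finitely many anchors, and $\Pr_u(\F\gamma)=1$ for all $u$.

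If $\pi\models\F\gamma$, then its branch has a last anchor $v$ and belongs to $K_v$. For large $i$ we have $\Nb_i(\pi)=K_v\cap[\pi(i)]$. These sets form a decreasing neighbourhood basis of $\pi$ in $K_v$. Membership in each $B_{\varphi,j}$ is therefore constant on them for large $i$, which gives stability.

\medskip\noindent\emph{Case $\kappa=\fin$.}
Each $\varphi\in\Gamma$ is an LTL formula over state formulas. So there is a DPA $\mathcal D_\varphi$ over the finite alphabet $S$ that accepts a path of $\M$ iff the path satisfies $\varphi$. The product of $\M$ and $\mathcal D_\varphi$ is a finite Markov chain. A branch induces a path in this product if $\mathcal D_\varphi$ is started at position $j$.

Let $O_{\varphi,j,i}$ be the set of branches for which this path visits, after its $i$-th step, all states of some bottom strongly connected component. This set is open and has measure $1$. Let $Z$ be the intersection of all these countably many sets, so $\Pr(Z)=1$. For a branch in $Z$, the induced path enters a bottom component and visits each of its states infinitely often. Acceptance by $\mathcal D_\varphi$ depends only on that component, which a finite prefix determines. Hence every $B_{\varphi,j}$ is relatively open and closed in $Z$.

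Write $Z=\bigcap_kO_k$ with open sets $\Pi=O_0\supseteq O_1\supseteq\cdots$. Let the \emph{rank} of a node $v$ be the greatest $k$, not exceeding its depth, with $[v]\subseteq O_k$. Ranks never decrease along a branch, and they are unbounded iff the branch is in $Z$. Mark the nodes whose rank exceeds that of their parent. Then a path satisfies $\G\F m$ iff it is in $Z$, so the marking is thick. Finally $\Nb_i(\pi)=Z\cap[\pi(i)]$, and stability follows as in the first case.
\end{proof}

\begin{lemma}\label{lem:runcomplete}
If $\vartheta^\kappa$ has a thick model $\M$, then there is a thick run. If $\M$ is bounded, the run can be chosen bounded.
\end{lemma}

\begin{proof}
We build the run from the root and assign a state $h(v)$ of $\M$ to each node $v$. The label of $v$ records the propositions and members of $\mathcal E$ that are true at $h(v)$. A node with an obligation $o\ne\bot$ also stores a \emph{witness}: a path from $h(v)$ together with an accepting computation from $o$ on its labels. The root is assigned $s^*$, the obligation $\bot$ and the initial state of $\mathcal D$. A node $v$ has the following children.
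\begin{itemize}
\item[--] For $\any$, it has one child for each successor of $h(v)$.
\item[--] For $\cont$, if admitted, it has one child. This child takes the first step of the witness and stores the rest.
\item[--] For each $\E\varphi$ in its label, choose a path from $h(v)$ that satisfies $\varphi$ and an accepting computation of $\mathcal N_\varphi$ on it. One child takes the first step of these and stores the rest.
\end{itemize}
The demand determines the $d$-component of the child. For each successor $s$ of $h(v)$, between $1$ and $b$ children are assigned $s$. They share the probability $\mu(h(v),s)$ equally. This preserves boundedness.

Conditions (R1) and (R2) hold by construction. Consider a branch, with the demands that created its nodes. It satisfies (G1) because $h$ maps it to a path of $\M$ and the labels are truthful. It satisfies (G2) because an unbroken sequence of demands $\cont$ follows a single witness. So $\mathcal D$ accepts, which is (R3). Finally, $h$ preserves marks and maps $\Pr_v$ to $\Pr_{h(v)}$. Hence the run is thick.
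\end{proof}

\begin{theorem}\label{thm:complete}
If $\vartheta$ has a model in $\kappa$, then player~0 wins $\game$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:mark} and~\ref{lem:runcomplete} there is a thick run, which is bounded if $\kappa=\bd$. Player~0 starts at its root. While she is not committed, she keeps a node that carries the current configuration, and she answers demands by moving to a child given by (R2).

For $\kappa=\gen$, she answers a pass with a marked child. For $\kappa=\fin$, she answers it with the first step of a shortest path to a marked proper descendant. Both exist by thickness. The play follows a branch, so its priorities are accepting. If player~1 eventually always passes, there are infinitely many checkpoints. Hence she wins in both cases.

Now let $\kappa=\bd$. Call a set $C\subseteq Q$ \emph{self-supporting} if $C\cap\Succ_j(q)\ne\emptyset$ for all $q\in C$ and all demands $j$ of $q$. Call a node $u$ an \emph{entry} if there are a self-supporting set $C$ of marked configurations and a path $\pi$ from $u$ such that
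\begin{itemize}
\item[--] $\pi$ carries only configurations from $C$, and each of them infinitely often, and
\item[--] $\Omega(q(u))$ is the greatest priority in $C$.
\end{itemize}
By (R3), the priority of an entry is even. The path $\pi$ shows that any two members of $C$ are connected by a non-empty $\Succ$-path inside $C$.

We claim that from every node $v$ an entry can be reached along a path whose nodes, except possibly $v$, are marked. Let $\varepsilon>0$ bound the transition probabilities from below, and let $j$ be a demand of $q$. At each visit to a node carrying $q$, the next configuration lies in the finite set $\Succ_j(q)$ with probability at least $\varepsilon$. So, almost surely, if $q$ occurs infinitely often then so does a member of $\Succ_j(q)$. Thus the set of recurring configurations is almost surely self-supporting. Since $\Pr_v(\X\G m)>0$, some path from $v$ has this property and also satisfies $\X\G m$. A sufficiently late node of greatest recurring priority on that path is an entry. This proves the claim.

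Player~0 completes her strategy as follows.
\begin{itemize}
\item[--] If she is uncommitted and not at an entry, she answers a pass with the first step of a shortest path as in the claim.
\item[--] If she is uncommitted and at an entry $u$, she commits with $c=\Omega(q(u))$ and fixes the associated $C$ and $\pi$.
\item[--] While committed, she answers demands inside $C$. She answers a pass with the first step of a shortest non-empty $\Succ$-path inside $C$ to a configuration of priority $c$.
\item[--] If she is released at $q'\in C$, she resumes at a node $\pi(i)$, $i\ge1$, that carries $q'$.
\end{itemize}
All these moves are legal.

If a play is eventually committed without further release, its greatest recurring priority is the even number $c$. Otherwise her nodes lie on one branch of the run. Each uncommitted round corresponds to one node of the same priority. Each stretch from a commitment to its release corresponds to a segment $\pi(0)\ldots\pi(i-1)$ whose greatest priority is the priority $c$ of these rounds. So the priorities of the play are accepting by (R3).

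Finally, suppose that all rounds from some point on are idle. From then on player~1 always passes and player~0 never commits anew, so $c$ is eventually constant. If it is $\bot$, she reaches an entry and commits. If not, she reaches a configuration of priority $c$. Either way a checkpoint occurs, a contradiction.
\end{proof}

\section{A Decision Procedure for \ctlsp}
\label{sec:decide}

\subsection{Solving the Games}

\begin{theorem}\label{thm:time}
Let $\kappa\in\{\gen,\bd,\fin\}$. Whether a \ctlsp{} formula of size $n$ and width $w$ has a model in $\kappa$ can be decided in deterministic time $2^{n^3\cdot2^{O(w)}}$.
\end{theorem}

\begin{proof}
There are $2^{O(n)}$ labels, and the automata $\mathcal N_\varphi$ together have at most $N=n\cdot2^{O(w)}$ states. Hence $\mathcal D$ has $2^{O(N\log N)}$ states and $O(N)$ priorities. The parity game of Lemma~\ref{lem:memory} thus has $2^{n^2\cdot2^{O(w)}}$ nodes and $n\cdot2^{O(w)}$ priorities. By Theorem~\ref{thm:main} it suffices to build and solve this game, and Proposition~\ref{prop:parity} gives the bound.
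\end{proof}

\begin{corollary}\label{cor:2exp}
Satisfiability of \ctlsp{} is 2EXPTIME-complete over countable, over bounded and over finite Markov chains.
\end{corollary}

\begin{proof}
The upper bound holds because $w\le n$. By Proposition~\ref{prop:ctl}, all three problems coincide with ordinary satisfiability on \ctls{} formulas, and that problem is 2EXPTIME-hard.
\end{proof}

\subsection{A Linear Reduction to \ctls}

For two of the three classes, thickness can itself be replaced by a \ctls{} formula. The games of \cite{FLL13}, or any other procedure for \ctls, can then be used unchanged.

\begin{corollary}\label{cor:reduction}
A \ctlsp{} formula $\vartheta$ has a model iff the \ctls{} formula $\vartheta^\gen\wedge\A\G\E\X m$ is satisfiable. It has a finite model iff the \ctls{} formula $\vartheta^\fin\wedge\A\G\E\F m$ is satisfiable. Both formulas have size $O(|\vartheta|)$.
\end{corollary}

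\begin{proof}
In each case thickness implies the additional conjunct, so Lemma~\ref{lem:mark} gives one direction. Conversely, take a finite transition system that satisfies the \ctls{} formula. For $\fin$, give it uniform transition probabilities. For $\gen$, unravel it. At each node of depth $t$, give every child positive probability and one marked child probability at least $1-2^{-t-1}$. Both chains are thick, as in the proof of Theorem~\ref{thm:sound}, and Lemma~\ref{lem:back} applies.
\end{proof}

\subsection{Model Theory}

\begin{corollary}\label{cor:models}
Let $\vartheta$ have size $n$ and width $w$, and suppose it has a model in $\kappa$. Then it has a model in $\kappa$ of branching-width $O(n)$ and of the following form, where $W$ is a set of size at most $2^{n^2\cdot2^{O(w)}}$.
\begin{enumerate}
\item For $\kappa=\fin$, the set of states is $W$.
\item For $\kappa=\gen$, the states lie in $W\times\mathbb N$.
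\item For $\kappa=\bd$, the states lie in $W\times\mathbb N^2$.
\end{enumerate}
The first counter is the number of the current step, and the second stores an earlier value of the first. For $\fin$ and $\bd$, all positive transition probabilities are at least $1/b$, where $b=O(n)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:complete}, player~0 wins. Let $W$ be the set of reachable extended positions, and take the models from the proof of Theorem~\ref{thm:sound}. For $\gen$, the subtree at a node depends only on its extended position and the number of the round. For $\bd$, it also depends on the number of the latest checkpoint. Identifying nodes that agree on these data preserves the labelled paths and their distribution, and hence the truth of all formulas.
\end{proof}

\section{On Fragments and an Extension}
\label{sec:frag}

\subsection{Fragments of Small Width}

Let \ctlp{} be the fragment in which each quantifier is applied to a formula $\X\psi$ or $\psi\U\chi$, or to the negation of one, with state formulas $\psi$ and $\chi$. It contains CTL and qualitative PCTL, and its formulas have width $1$. It needs no separate game: Theorem~\ref{thm:time} and Proposition~\ref{prop:ctl} give the following.

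\begin{corollary}\label{cor:exp}
Over each of the three classes, satisfiability is EXPTIME-complete for \ctlp, and for the formulas of width at most $w$ for any fixed $w\ge1$. It remains in EXPTIME when the width is logarithmic in the size.
\end{corollary}

\subsection{Numerical Constraints at the Initial State}

A \emph{constrained formula} consists of a \ctlsp{} formula $\vartheta$, formulas $\varphi_1,\ldots,\varphi_k$ from the grammar of Section~\ref{sec:logic}, and a quantifier-free formula $\Phi(x_1,\ldots,x_k)$ over $(\mathbb R,+,\cdot,<)$ with rational constants. A model of it is a model of $\vartheta$ in which $\Phi(\Pr_{s^*}(\varphi_1),\ldots,\Pr_{s^*}(\varphi_k))$ holds.

\begin{theorem}\label{thm:quant}
Over each of the three classes, satisfiability of constrained formulas is 2EXPTIME-complete.
\end{theorem}

\begin{proof}
Hardness follows from Corollary~\ref{cor:2exp}. For $I\subseteq\{1,\ldots,k\}$ let $\varphi_I:=\bigwedge_{i\in I}\varphi_i\wedge\bigwedge_{i\notin I}\neg\varphi_i$. Every chain induces the distribution $I\mapsto\Pr_{s^*}(\varphi_I)$. For a non-empty family $\mathcal I$ of such sets let
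\[
\vartheta_{\mathcal I}:=\vartheta\wedge\bigwedge_{I\in\mathcal I}\Pp\varphi_I\wedge\bigwedge_{I\notin\mathcal I}\neg\Pp\varphi_I .
\]
We claim that if $\vartheta_{\mathcal I}$ has a model $\M\in\kappa$, then every distribution $y$ with support exactly $\mathcal I$ is induced by a model of $\vartheta$ in $\kappa$.

Let $\eta>0$. By L\'evy's zero-one law, for each $I\in\mathcal I$ there is a path along which the conditional probability of $\varphi_I$ tends to $1$. So there are finite paths $u_I$ from $s^*$, of a common length $L$, with $\Pr_{s^*}(\varphi_I\mid u_I)\ge1-\eta$.

Unravel the first $L$ steps of $\M$. By changing the transition probabilities in this part, we can realise any distribution $\nu$ of full support on the paths of length $L$ from $s^*$. The graph and the null sets stay the same, and so does the truth of every formula. The chain stays in $\kappa$, because a bounded or finite chain has only finitely many such paths. The induced distribution has support $\mathcal I$ and depends linearly on $\nu$.

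Choose $\nu_I$ of full support with $\nu_I(u_I)\ge1-\eta$. It induces a distribution $z_I$ with $z_I(I)\ge1-2\eta$. As $\eta\to0$, the matrix $(z_I(J))_{I,J\in\mathcal I}$ tends to the identity. For small $\eta$ we can therefore write $y=\sum_Ic_Iz_I$ with $c_I$ close to $y(I)$, and hence positive. Summing the coordinates gives $\sum_Ic_I=1$. Then $\nu=\sum_Ic_I\nu_I$ induces $y$, which proves the claim.

It thus suffices to run through the doubly exponentially many families $\mathcal I$ and to make two tests for each. The first is whether $\vartheta_{\mathcal I}$ has a model in $\kappa$. This formula has exponential size but linear width, so Theorem~\ref{thm:time} gives doubly exponential time. The second is whether some distribution $y$ with support $\mathcal I$ satisfies $\Phi$ for $x_i=\sum_{I\ni i}y(I)$. This is an existential sentence over the reals of exponential length. The existential theory of the reals is in PSPACE \cite{Can88}, so this test also takes doubly exponential time.
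\end{proof}

\section{Comparison with Existing Methods}
\label{sec:compare}

Table~\ref{tab:compare} lists the upper bounds. A dash means that we know of no explicitly stated bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Logic & Chains & Earlier bound & Here\\
\midrule
\ctls & all three & 2EXPTIME \cite{EJ99,FLL13} & 2EXPTIME\\
\ctlsp{} without $\E$ & all three & 2NEXPTIME \cite{KL83} & 2EXPTIME\\
\ctlsp & $\gen$ & 3NEXPTIME${}\cap{}$co-3NEXPTIME \cite{FG18} & 2EXPTIME\\
\ctlsp & $\bd$, $\fin$ & -- & 2EXPTIME\\
\ctlp & $\gen$ & NEXPTIME${}\cap{}$co-NEXPTIME \cite{FG18} & EXPTIME\\
\bottomrule
\end{tabular}
\caption{Upper bounds for satisfiability.}
\label{tab:compare}
\end{table}

The overall plan, a game whose global condition is checked by one deterministic word automaton, is that of \cite{FLL13}. Giving each existential formula its own successor goes back to Emerson and Sistla \cite{ES84}. The games of \cite{FLL13} keep automata out of the rules altogether. Ours do not, since obligations are automaton states and commitments refer to priorities. For general and finite satisfiability, Corollary~\ref{cor:reduction} restores that separation.

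Fournier and Gimbert \cite{FG18} translate formulas into alternating automata and then pay a further exponential to remove alternation. They witness positive probability by ``everywhere thick'' subtrees obtained from inner regularity. The trees $T_v$ in Lemma~\ref{lem:mark} are of this kind, and our term ``thick'' is borrowed from them. The new step is to choose these trees so that all subformulas become stable at once, and to enforce stability by the formulas $\sigma(\chi)$. The probabilistic quantifiers then disappear before any automaton is built, and a single determinisation suffices.

For finite chains, the analysis of bottom components in a product with a deterministic automaton is classical \cite{CY95}. Varacca and V\"olzer \cite{VV06} showed that probability one and topological largeness agree for $\omega$-regular properties of finite systems. Mio, Skrzypczak and Michalewski \cite{MSM18} eliminated the corresponding path quantifier from monadic second-order logic on trees. Our treatment of $\fin$ rests on the same connection, but it stays within \ctls{} and has linear cost.

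The commitment rule is a local version of the jumping game of Boja\'nczyk, Gimbert and Kelmendi \cite{BGK17}. The self-supporting sets of recurring configurations are end components in the sense of de Alfaro \cite{dA97}. Two further devices are adapted from work on Markov decision processes with mixed sure and probabilistic objectives \cite{AKV16,BRR17,BGR20}: letting the opponent hand over the choice of successor, and using growing deadlines whose failure probabilities are summable. That work concerns objectives that are not nested.

\section{Further Work}
\label{sec:further}

We do not know whether bounded satisfiability has a reduction to \ctls{} of linear size, as in Corollary~\ref{cor:reduction}. A related question is whether the commitment rule can be stated in terms of subformulas alone.

The formulas $\sigma(\chi)$ exploit the way in which path formulas are built from $\X$ and $\U$. It would be useful to have similarly short formulas for path properties given by automata or fixpoints. Another natural target is a logic that also quantifies over the strategies of agents in a stochastic game. There the typical paths depend on the strategies, and one set of marks may no longer be enough.

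\end{document}
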